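\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Monge solutions and uniqueness in multi-marginal optimal transport: H\"older estimates from twist on splitting sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass and Vargas-Jim\'enez proved that the multi-marginal optimal transport problem has a unique solution, of Monge type, when the cost is twisted on splitting sets with respect to some of the variables and the corresponding marginals are absolutely continuous. We make this theorem quantitative, with no further assumption on the cost, and allow singular marginals of codimension less than one. For subanalytic costs and, for instance, $L^p$ densities with $p>1$, every plan is close to the optimal graph at a H\"older rate in its excess cost, and the solution is H\"older stable in all the marginals. No non-degeneracy is required. We also find the optimal exponents for non-degenerate costs with one bounded density, and for quadratic costs on trees.
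\end{abstract}

\section{Introduction}

Consider compactly supported Borel probability measures $\mu_1,\dots,\mu_m$ on smooth manifolds $X_1,\dots,X_m$, and a continuous cost $c$ on $X=\prod_i X_i$. Write $\Pi(\mu_1,\dots,\mu_m)$ for the set of plans, that is, of probability measures on $X$ with these marginals. The Kantorovich problem is
\begin{equation}\label{KP}
\min_{\gamma\in\Pi(\mu_1,\dots,\mu_m)}\int_X c\,d\gamma.\tag{KP}
\end{equation}
The Monge problem admits only the plans $T_\sharp\mu_1$ with $T=(Id,T_2,\dots,T_m)$:
\begin{equation}\label{MP}
\inf_{(T_i)_\sharp\mu_1=\mu_i}\int_{X_1}c(T(x_1))\,d\mu_1.\tag{MP}
\end{equation}
The \emph{excess} $\E(\gamma)$ of a plan is its cost minus the least cost of a plan with the same marginals.

After results for particular costs, beginning with Gangbo and \'Swi\k{e}ch \cite{GS}, Kim and Pass \cite{KP} showed that \eqref{KP} has a unique solution, which also solves \eqref{MP}, if $c$ is twisted on splitting sets and $\mu_1$ is absolutely continuous. Motivated by examples in \cite{PVc,PVg}, Pass and Vargas-Jim\'enez \cite[Theorem 3.1]{PV} reached the same conclusion under a weaker twist condition, provided that several marginals $\mu_1,\mu_{k_1},\dots,\mu_{k_r}$ are absolutely continuous. These theorems are qualitative. They give no bound on the distance from the solution to a plan of small excess, or to the solution for nearby marginals.

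For two marginals such bounds have been studied extensively. For the quadratic cost, see \cite{Gigli,LN} when the optimal map is Lipschitz, and \cite{CPP,Mer} when the source only has bounded density. M\'erigot \cite{Mer} obtained the sharp exponent in the latter case, and more general sources are treated in \cite{Ford,Ruan}. For $m\geq3$, the closest work is that of Han and Zhu \cite{HZ}. They prove stability estimates for the barycentric quadratic cost, for some perturbations of it, for uniformly concave functions of the sum, and for pairwise quadratic costs satisfying a spectral condition. Their proofs use explicit coercivity properties of these costs and regularity of $\mu_1$ only. We know of no earlier estimate derived from a twist condition on splitting sets alone.

Here we prove such an estimate under the hypotheses of \cite[Theorem 3.1]{PV}, and in fact under weaker ones (Theorem \ref{main}). Suppose for example that $c$ is subanalytic, which includes all real-analytic costs, and that $\mu_1,\mu_{k_1},\dots,\mu_{k_r}$ have $L^p$ densities with $p>1$. Then, for some $a>0$, the optimal map satisfies
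\begin{equation}\label{holder}
\int_X d(x,T(x_1))\,d\gamma\leq C\,\E(\gamma)^{a}\qquad\text{for all }\gamma\in\Pi(\mu_1,\dots,\mu_m).
\end{equation}
The case $\E(\gamma)=0$ is the conclusion of \cite{PV}. We also obtain H\"older stability under arbitrary perturbations of the marginals, and H\"older continuity of $T$ off a set of small measure. The supports can have any shape, and the cost can be degenerate or non-differentiable.

The difficulty is that the twist condition involves an infinite-dimensional family of splitting functions, and uses their differentiability, which is lost in limits. We show that, off a small set, the splitting functions can be replaced by their first-order jets at two points together with one radius. These data form a compact finite-dimensional set, on which the \L ojasiewicz inequality applies. The resulting exponent is not explicit. By separate arguments we compute the best exponent for two families of costs. In particular, for the quadratic cost on a tree of height $\ell$, the mean squared error is at most $C\E(\gamma)^{1/(\ell+1)}$, and this is sharp.

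Section 2 contains the definitions and the key inequality. The main theorem is proved in Section 3, and Section 4 treats specific costs.

\section{Preliminaries}

Each $X_i$ has dimension $n_i\geq 1$ and carries a metric $d_i$ which is locally bi-Lipschitz equivalent to the coordinate distance. We put $d=\sum_i d_i$. As in \cite{PV}, the cost $c$ is semi-concave in local coordinates. We fix compact sets $K_i\subseteq X_i$ carrying the marginals, and write
$$K=\prod_iK_i,\qquad I=\{1,k_1,\dots,k_r\}.$$
The letter $C$ denotes constants which may change from line to line. The first two definitions come from \cite{KP,PV}.

\begin{definition}
A set $S\subseteq X$ is a \emph{splitting set}, with \emph{splitting functions} $u_i:X_i\to\R$, if the $u_i$ are Borel and $\sum_iu_i(x_i)\leq c(x)$ on $X$, with equality on $S$.
\end{definition}

\begin{definition}\label{twist}
The cost is \emph{twisted on splitting sets with respect to $I$} if the following holds for every splitting set $S$ and all splitting functions $u_i$ for $S$. Two points $x,y\in S$ coincide whenever $x_1=y_1$, the derivatives $D_{x_1}c(x)$ and $D_{x_1}c(y)$ exist and agree, and $u_k$ is differentiable at $x_k$ and $y_k$ for each $k\in I\setminus\{1\}$. For $I=\{1\}$ one says simply that $c$ is \emph{twisted on splitting sets}.
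\end{definition}

We use duality in the following standard form \cite{Kel,GS,Pass}.

\begin{lemma}\label{dual}
Let $K_i'$ be compact sets carrying the $\mu_i$, and $K'=\prod_iK_i'$. Then \eqref{KP} has a solution, and there are continuous $u_i:K_i'\to\R$ with
\begin{equation}\label{conj}
u_i(x_i)=\min_{x_j\in K_j',\ j\neq i}\Big(c(x)-\sum_{j\neq i}u_j(x_j)\Big),
\end{equation}
whose \emph{gap} $g=c-\sum_iu_i\geq0$ satisfies $\int g\,d\gamma=\E(\gamma)$ for all $\gamma\in\Pi(\mu_1,\dots,\mu_m)$.
\end{lemma}

By \eqref{conj}, each $u_i$ inherits the oscillation, Lipschitz and semi-concavity bounds of $c$. After adding constants with zero sum, we have $|u_i|\leq3\max_{K'}|c|$. A tuple satisfying this bound and \eqref{conj} will be called \emph{conjugate}.

\begin{lemma}\label{ext}
Let $A_i\subseteq X_i$ be compact, and let $v_i:A_i\to\R$ be continuous with $\sum_iv_i\leq c$ on $\prod_iA_i$. Then the $v_i$ have real-valued Borel extensions satisfying this inequality on $X$.
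\end{lemma}

\begin{proof}
Exhaust $X_i$ by compact sets $A_i=A_i^0\subseteq A_i^1\subseteq\cdots$. Put $b=\sum_i\max|v_i|$ and $b_j=\max_{\prod_iA_i^j}|c|$, and set $v_i=-b-b_j$ on $A_i^j\setminus A_i^{j-1}$. If $j\geq1$ is the least index with $x\in\prod_iA_i^j$, then one of the $v_i(x_i)$ equals $-b-b_j$, and the others add up to at most $b$. So $\sum_iv_i(x_i)\leq-b_j\leq c(x)$.
\end{proof}

The Hausdorff content $\cH^s_\infty(Z)$ is the infimum of $\sum_j(\operatorname{diam}Z_j)^s$ over countable covers of $Z$. It has the same null sets as the Hausdorff measure $\cH^s$. From now on we fix $\beta\in(0,1]$. The next lemma is a maximal function estimate of a familiar kind. Related bounds underlie the two-marginal results of \cite{CDM,Mer,Ford}.

\begin{lemma}\label{taylor}
Let $u$ be $\Lambda$-Lipschitz on $\bar B_6\subset\R^n$, with $u-\Lambda|\cdot|^2$ concave. For $t\geq1$, call $x\in\bar B_1$ \emph{$t$-regular} if $Du(x)$ exists and
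$$|u(x+w)-u(x)-Du(x)\cdot w|\leq t|w|^{1+\beta}\qquad\text{for }|w|\leq1.$$
The remaining points of $\bar B_1$ form a Borel set $Z$ with $\cH_\infty^{n-1+\beta}(Z)\leq C(n,\Lambda)/t$.
\end{lemma}

\begin{proof}
The $t$-regular points form a closed set, because $|Du|\leq\Lambda$. By enlarging $C$ we may assume $t\geq\Lambda$. The function $f=\Lambda|\cdot|^2-u$ is convex and Lipschitz, so $\Delta f$ is a positive measure with $\Delta f(B_5)\leq C$.

Take $x\in\bar B_1$ and $q\in\partial f(x)$, and put $F(w)=f(x+w)-f(x)-q\cdot w\geq0$. The mean $\bar F(s)$ of $F$ over $\partial B_s$ is convex and non-decreasing in $s$, and $\bar F(0)=0$. For $|w|=s\leq1$, the value $F(w)$ is at most the mean of $F$ over $B(w,s)\subset B_{2s}$. With the divergence theorem, this gives
$$2^{-n}F(w)\leq\bar F(2s)\leq\bar F(4s)-\bar F(2s)\leq Cs^{2-n}\Delta f(B(x,4s)).$$
Now $u(x+w)-u(x)-(2\Lambda x-q)\cdot w=\Lambda|w|^2-F(w)$. So if $x\in Z$, there is $w$ with $0<s=|w|\leq1$ and $F(w)>ts^{1+\beta}$. Hence
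$$s^{n-1+\beta}\leq Ct^{-1}\Delta f(B(x,4s)).$$
By Vitali's lemma, some disjoint family of these balls covers $Z$ after dilation by $5$. Summing over that family proves the bound.
\end{proof}

Finally, we call $c$ \emph{subanalytic} if the $X_i$ are real-analytic and the graph of $c$ is subanalytic in $X\times\R$. We need two facts from \cite[Section 3 and Theorem 6.4]{BM}. First, the class of subanalytic sets contains the semialgebraic sets, and is closed under finite unions, intersections and products, under complements, and under linear projections of bounded sets. The second is the \L ojasiewicz inequality: if two functions $f_1,f_2\geq0$ on the same set have compact subanalytic graphs, and $f_1$ vanishes wherever $f_2$ does, then $f_1\leq Cf_2^{\alpha_0}$ for some $C$ and $\alpha_0\in(0,1]$.

\subsection{Weak twist and a two-point inequality}

\begin{definition}\label{weak}
The cost is \emph{weakly twisted with respect to $I$} if the following holds for all $A_i,v_i$ as in Lemma \ref{ext}. Two zeros $x,y\in\prod_iA_i$ of $c-\sum_iv_i$ coincide whenever $x_1=y_1$ and, for each $k\in I$, both $x_k$ and $y_k$ are interior points of $A_k$ at which $v_k$ is differentiable.
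\end{definition}

\begin{remark}\label{implies}
This is a local form of the criterion in \cite[Remark 3.1]{PV}, and it follows from Definition \ref{twist}. Indeed, the extensions given by Lemma \ref{ext} are splitting functions for $\{x,y\}$. By semi-concavity, $D_{x_1}c$ exists and equals $Dv_1(x_1)$ at both points \cite[Lemma 2.2]{PV}. Definition \ref{twist} then gives $x=y$.
\end{remark}

A \emph{patch} of $X_i$ is a compact set $V$ with a chart, defined near $V$, that maps $V$ onto one closed ball of radius $6$ or onto two disjoint such balls. Its \emph{core} is the union of the concentric closed unit balls. Any two points, equal or not, lie in the interior of some core. By compactness of $K_i\times K_i$, we can fix finitely many patches such that every pair of points of $K_i$ lies in one core. We use analytic charts if $c$ is subanalytic, and we let $K_i'$ be the union of the patches.

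A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The following lemma is the key step. It does not involve the marginals.

\begin{lemma}\label{key}
Let $c$ be weakly twisted with respect to $I$. There is a modulus $\omega$, depending only on $c$, $K$, $I$, $\beta$ and the metrics, with the following property. For every conjugate tuple there are Borel sets $Z_k^\delta\subseteq K_k$, for $k\in I$ and $0<\delta\leq1$, non-decreasing in $\delta$, such that $\cH_\infty^{n_k-1+\beta}(Z_k^\delta)\leq\delta$ and
\begin{equation}\label{two}
\delta\,d(x,y)\leq\omega\big(g(x)+g(y)+d_1(x_1,y_1)\big)
\end{equation}
for all $x,y$ in $G_\delta:=\{x\in K:x_k\notin Z_k^\delta\text{ for all }k\in I\}$. If $c$ is subanalytic, one can take $\omega(s)=Cs^\alpha$ with $\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
Choose one patch $V_i$ for each $i$, with core $Q_i$, and work in its coordinates. Let $\Lambda\geq1$ bound $|u_i|$ and the Lipschitz and semi-concavity constants of $u_i$ on $V_i$, for all conjugate tuples. Fix a rational number $\sigma\in(0,\beta)$.

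\emph{Step 1: a compact set of jets.} Consider lists consisting of a number $\rho\in[0,1]$ and, for each $i$ and each $e\in\{0,1\}$, of
$$x_i^e\in Q_i,\qquad a_i^e\in[-\Lambda,\Lambda],\qquad p_i^e\in\bar B_\Lambda\subset\R^{n_i},$$
with $p_i^e=0$ for $i\notin I$. Let $\mathcal D$ be the set of lists which satisfy
\begin{equation}\label{D1}
|a_i^0-a_i^1|\leq\Lambda|x_i^0-x_i^1|,\qquad\rho\,|p_i^0-p_i^1|\leq6\Lambda|x_i^0-x_i^1|^\sigma
\end{equation}
for all $i$, and also
\begin{equation}\label{D2}
\sum_i\big(a_i^{e_i}+p_i^{e_i}\cdot w_i-|w_i|^{1+\sigma}\big)\leq c(x_1^{e_1}+w_1,\dots,x_m^{e_m}+w_m)
\end{equation}
whenever $e_1,\dots,e_m\in\{0,1\}$, $|w_i|\leq\rho$ for $i\in I$, and $w_i=0$ for $i\notin I$.

Writing $w_i=\rho w_i'$ with $|w_i'|\leq1$ shows that \eqref{D2} is a closed condition. So $\mathcal D$ is compact. If $c$ is subanalytic, the lists violating \eqref{D2} form the projection of a bounded subanalytic set, so $\mathcal D$ is subanalytic. On $\mathcal D$ define the continuous functions
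$$f_1=\rho\,|x^0-x^1|,\qquad f_2=|x_1^0-x_1^1|+\sum_{e=0}^1\Big(c(x^e)-\sum_ia_i^e\Big).$$
The three terms of $f_2$ are non-negative by \eqref{D2}.

\emph{Step 2: $f_2=0$ implies $f_1=0$.} Suppose $f_2=0$ and $\rho>0$. Take $\rho'\in(0,\rho]$ smaller than half of every non-zero distance $|x_i^0-x_i^1|$. Let $A_i=\bar B(x_i^0,\rho')\cup\bar B(x_i^1,\rho')$ for $i\in I$, and $A_i=\{x_i^0,x_i^1\}$ otherwise. On the piece of $A_i$ centred at $x_i^e$, set
$$v_i(x_i^e+w)=a_i^e+p_i^e\cdot w-|w|^{1+\sigma}.$$
If $x_i^0=x_i^1$, the two definitions agree by \eqref{D1}. By \eqref{D2}, $\sum_iv_i\leq c$ on $\prod_iA_i$. Since $f_2=0$, equality holds at $x^0$ and $x^1$, and $x_1^0=x_1^1$. For $k\in I$, the function $v_k$ is differentiable at both centres. Weak twist gives $x^0=x^1$.

By compactness, $f_1\leq\omega_0(f_2)$ for a bounded non-decreasing function $\omega_0$ with $\omega_0(0)=\omega_0(0+)=0$. If $c$ is subanalytic, the \L ojasiewicz inequality lets us use $\omega_0(s)=Cs^{\alpha_0}$ instead. One $\omega_0$ serves for all of the finitely many choices of patches.

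\emph{Step 3: conjugate tuples give points of $\mathcal D$.} Let $t\geq1$ and $\rho=t^{-1/(\beta-\sigma)}$. Take $x^0,x^1\in\prod_iQ_i$ such that $x_k^0$ and $x_k^1$ are $t$-regular for $u_k$, in their respective balls, for every $k\in I$. Put $a_i^e=u_i(x_i^e)$, and $p_k^e=Du_k(x_k^e)$ for $k\in I$. By the choice of $\rho$,
\begin{equation}\label{exp}
|u_k(x_k^e+w)-a_k^e-p_k^e\cdot w|\leq|w|^{1+\sigma}\qquad\text{for }|w|\leq\rho.
\end{equation}
Together with $g\geq0$, this proves \eqref{D2}. The first part of \eqref{D1} is the Lipschitz bound. For the second, let $s=|x_k^0-x_k^1|$, which we may assume positive. If $s\geq\rho/2$, then $\rho|p_k^0-p_k^1|\leq2\Lambda\rho^\sigma\leq4\Lambda s^\sigma$. If $s<\rho/2$, take $|w|=s$ and expand $u_k(x_k^0+w)-u_k(x_k^0)$ about each of the two centres using \eqref{exp}. This yields
$$|(p_k^0-p_k^1)\cdot w|\leq2s^{1+\sigma}+(2s)^{1+\sigma}\leq6s^{1+\sigma}.$$
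So the list belongs to $\mathcal D$, and Step 2 gives
$$\rho\,|x^0-x^1|\leq\omega_0\big(g(x^0)+g(x^1)+|x_1^0-x_1^1|\big).$$
Raise this to the power $\beta-\sigma<1$. Since $|x^0-x^1|$ is bounded,
$$t^{-1}d(x^0,x^1)\leq C\,\omega_0\Big(C\big[g(x^0)+g(x^1)+d_1(x_1^0,x_1^1)\big]\Big)^{\beta-\sigma}.$$

Finally take $t=C_1/\delta$, and let $Z_k^\delta$ consist of the points of $K_k$ which lie in some core and are not $t$-regular there. For $C_1$ large, Lemma \ref{taylor} gives the content bound. The last display gives \eqref{two}, with $\omega$ the least concave majorant of $s\mapsto C_1C\omega_0(Cs)^{\beta-\sigma}$.
\end{proof}

\section{Existence, Uniqueness and Stability for the Monge Problem}

The marginals enter the estimates only through the function
$$\kappa(\delta)=\sum_{k\in I}\sup\big\{\mu_k(Z):Z\text{ Borel},\ \cH_\infty^{n_k-1+\beta}(Z)\leq\delta\big\}.$$
Let $D$ be the diameter of $K$, let $L$ be the Lipschitz constant of $c$ on $K$, and let $W_1$ denote the Wasserstein distance of order one.

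\begin{theorem}\label{main}
Let $c$ be weakly twisted with respect to $I$, and assume $\mu_k\ll\cH^{n_k-1+\beta}$ for each $k\in I$. With $\omega$ from Lemma \ref{key}, set
$$\Omega(s)=\min\Big\{D,\ \inf_{0<\delta\leq1}\Big(\frac{\omega(s)}{\delta}+2D\kappa(\delta)\Big)\Big\}.$$
Then $\Omega(s)\to0$ as $s\to0$, and the following statements hold.
\begin{enumerate}
\item Problem \eqref{KP} has a unique solution. It has the form $T_\sharp\mu_1$ with $T=(Id,T_2,\dots,T_m)$ Borel, and every $\gamma\in\Pi(\mu_1,\dots,\mu_m)$ satisfies
$$\int d(x,T(x_1))\,d\gamma\leq\Omega(\E(\gamma)).$$
\item Let $\tilde\gamma$ be any probability measure on $K$, with marginals $\nu_i$, and let $\eta=\sum_iW_1(\mu_i,\nu_i)$. Then
$$W_1(\tilde\gamma,T_\sharp\mu_1)\leq\eta+\Omega\big(\E(\tilde\gamma)+2L\eta\big).$$
If $\nu_1=\mu_1$, the same bound holds for $\int d(x,T(x_1))\,d\tilde\gamma$.
\item For each $\delta\in(0,1]$, the map $T$ has modulus of continuity $\omega/\delta$ on a Borel set of $\mu_1$-measure at least $1-\kappa(\delta)$.
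\item If $c$ is subanalytic, then $\omega(s)=Cs^\alpha$. If also $\kappa(\delta)\leq M\delta^\theta$ for some $M,\theta>0$, then
$$\Omega(s)\leq C(1+M)\,s^{\alpha\theta/(1+\theta)}.$$
The constants $C$ and $\alpha>0$ do not depend on the marginals.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that $\kappa(0+)=0$. Otherwise, for some $k\in I$, there are sets of content at most $2^{-j}$, $j=1,2,\dots$, whose $\mu_k$-measures stay away from zero. Their upper limit has zero content and positive measure, contrary to the hypothesis. It follows that $\Omega(0+)=0$.

Take the conjugate tuple of Lemma \ref{dual} and the sets $G_\delta$ of Lemma \ref{key}. Every $\gamma\in\Pi(\mu_1,\dots,\mu_m)$ has $\gamma(G_\delta)\geq1-\kappa(\delta)$. Hence every solution is concentrated on the Borel set
$$S=\{g=0\}\cap\bigcup_{j\geq1}G_{1/j}.$$
The union is increasing, so \eqref{two} shows that the projection $\pi_1:X\to X_1$ is injective on $S$. By the Lusin--Souslin theorem, it has a Borel inverse $T$ on the Borel set $\pi_1(S)$. We extend $T_2,\dots,T_m$ by constants outside this set. Every solution then equals $T_\sharp\mu_1$.

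The set $Y_\delta=\pi_1(S\cap G_\delta)$ has $\mu_1$-measure at least $1-\kappa(\delta)$. Applying \eqref{two} to two points of $T(Y_\delta)$ proves statement 3.

If $x\in G_\delta$ and $x_1\in Y_\delta$, then \eqref{two} gives $\delta\,d(x,T(x_1))\leq\omega(g(x))$. The other points have $\gamma$-measure at most $2\kappa(\delta)$. By Jensen's inequality,
$$\int d(x,T(x_1))\,d\gamma\leq\delta^{-1}\omega\Big(\int g\,d\gamma\Big)+2D\kappa(\delta).$$
This proves statement 1.

For statement 2 we use gluing, as in \cite{LN,HZ}. Let $\tilde\xi$ be a random point with law $\tilde\gamma$. Attach to each $\tilde\xi_i$ a random point $\xi_i$ with law $\mu_i$, through a $W_1$-optimal coupling. Then $\mathbb E\,d(\xi,\tilde\xi)=\eta$, so the law $\gamma$ of $\xi$ costs at most $L\eta$ more than $\tilde\gamma$. The same construction, started from $T_\sharp\mu_1$, shows that the optimal value for the $\nu_i$ exceeds that for the $\mu_i$ by at most $L\eta$. Thus $\E(\gamma)\leq\E(\tilde\gamma)+2L\eta$, and statement 1 gives
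$$\mathbb E\,d(\tilde\xi,T(\xi_1))\leq\eta+\Omega\big(\E(\tilde\gamma)+2L\eta\big).$$
Since $T(\xi_1)$ has law $T_\sharp\mu_1$, and $\xi_1=\tilde\xi_1$ when $\nu_1=\mu_1$, statement 2 follows.

For statement 4, use the last assertion of Lemma \ref{key}. Take $\delta=s^{\alpha/(1+\theta)}$ when $0<s\leq1$, and use $\Omega\leq D$ when $s>1$.
\end{proof}

\begin{remark}
By Remark \ref{implies}, the case $\beta=1$ contains \cite[Theorem 3.1]{PV}. The new content lies in the estimates, since the qualitative extension to singular marginals also follows from the classical argument of \cite{GM}.

The power bound on $\kappa$ holds with $\theta=1-1/p$ if each $\mu_k$, $k\in I$, has an $L^p$ density, $1<p\leq\infty$, with respect to a measure $\lambda_k$ satisfying $\lambda_k(B(z,s))\leq Cs^{n_k-1+\beta}$. This follows from H\"older's inequality, because $\lambda_k\leq C\cH_\infty^{n_k-1+\beta}$. In particular we obtain \eqref{holder}.
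\end{remark}

\begin{remark}
The hypotheses are needed even when $m=2$.
\begin{enumerate}
\item One cannot take $\beta=0$. For the quadratic cost in $\R^2$, let $\mu_1$ be uniform on $\{0\}\times[0,1]$ and $\mu_2$ uniform on $\{(\pm1,0)\}$. Then all plans are optimal.
\item In statement 4, ``subanalytic'' cannot be replaced by ``$C^\infty$''. Take the twisted cost $-x_1f(x_2)$ with $f(s)=se^{-1/s^2}$. Let $\mu_1$ be uniform on $[0,1]$ and $\mu_2$ uniform on $\{0,s\}$, with $0<s\leq1$. The decreasing plan has excess $f(s)/4$ and error $s$. The choice $f(s)=s^{2j+1}$ shows that $\alpha$ must depend on $c$.
\item Absolute continuity alone does not give H\"older stability, by Letrouit's example \cite[Theorem 1.1]{Let}.
\end{enumerate}
\end{remark}

\section{Examples}

Statement 4 applies to every subanalytic cost covered by \cite{KP} or \cite{PV}. A non-smooth example is the barycenter cost $\min_z\sum_i\operatorname{dist}(x_i,z)^2$ on a compact connected real-analytic Riemannian manifold. It is semi-concave and twisted on splitting sets \cite{KP,KPr}, and it is subanalytic because the distance is \cite{Tamm}.

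For quadratic costs, weak twist is also necessary. Consequently, Monge solution theorems for such costs, including those of \cite{PVc,PVg}, upgrade to H\"older estimates without any inspection of their proofs.

\begin{proposition}[Quadratic costs]
Let $c$ be a polynomial of degree at most two on $\prod_i\R^{n_i}$. Consider all compactly supported marginals such that $\mu_k$ has bounded density for $k\in I$. The following are equivalent:
\begin{enumerate}
\item $c$ is weakly twisted with respect to $I$;
\item for all such marginals, the solution is unique, is induced by a map, and satisfies \eqref{holder} for some $C,a>0$;
\item for all such marginals, every solution is induced by a map.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem \ref{main} gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Suppose that Definition \ref{weak} fails for some $v_i$ and $x\neq y$. Among the zeros of $c-\sum_iv_i$ in $\prod_i\{x_i,y_i\}$ other than $x$, take one differing from $x$ in the fewest variables, and rename it $y$. Then $x$ and $y$ are the only zeros in the new set $\prod_i\{x_i,y_i\}$. Put $h=y-x$ and $b_i=D_{x_i}c(y)-D_{x_i}c(x)$. If $k\in I$ and $h_k=0$, differentiability of $v_k$ gives $b_k=0$.

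For small $\rho$, let $U_i=\bar B(x_i,\rho)$ if $i\in I$, and $U_i=\{x_i\}$ otherwise. Let $\gamma_0$ be optimal for the uniform measures on the $U_i$, with functions $u_i$ on $U_i$ from Lemma \ref{dual}. These have oscillation $O(\rho)$, so we can normalize them to satisfy $u_i=v_i(x_i)+O(\rho)$. When $h_i\neq0$, extend $u_i$ to $U_i+h_i$ by
$$u_i(z_i+h_i)=u_i(z_i)+v_i(y_i)-v_i(x_i)+b_i\cdot(z_i-x_i).$$
Since $c$ is quadratic,
$$c(z+h)-c(z)=c(y)-c(x)+\sum_ib_i\cdot(z_i-x_i).$$
For $z\in U=\prod_iU_i$, the terms with $h_i=0$ vanish. So the gap $g=c-\sum_iu_i$ satisfies $g(z+h)=g(z)\geq0$ on $U$. On the other pieces of $\prod_i(U_i\cup(U_i+h_i))$, it is within $O(\rho)$ of a positive number. Hence, for small $\rho$, the average of $\gamma_0$ and its translate by $h$ is optimal for its own marginals. These have bounded densities for $k\in I$. As $h_1=0$ and $h\neq0$, this plan is not induced by a map.
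\end{proof}

We turn to explicit exponents. For $c\in C^2$ and $z\in X$, define a quadratic cost on $\prod_i\R^{n_i}$ by $q_z(h)=\sum_{i<j}D^2_{x_ix_j}c(z)[h_i,h_j]$.

\begin{proposition}[Non-degenerate costs]\label{nondeg}
Let $X_i\subseteq\R^{n_i}$ be open and $c\in C^2$. Assume that $c$ and every $q_z$ are twisted on splitting sets, and that $\mu_1(B(x_1,s))\leq Ms^{n_1-1+\beta}$ for all balls. Then every $\gamma\in\Pi(\mu_1,\dots,\mu_m)$ satisfies
$$\int|x-T(x_1)|^2\,d\gamma\leq C(c,K,\beta,M)\,\E(\gamma)^{\beta/(1+\beta)}.$$
\end{proposition}

\begin{proof}
We begin with a pointwise bound.

\begin{claim}\label{c1}
There is $C$ such that, for every conjugate tuple and all $x,y\in K$ with $x_1=y_1$ and $g(x)=0$,
$$|y-x|^2\leq C\big(g(y)+|D_{x_1}c(y)-D_{x_1}c(x)|^2\big).$$
\end{claim}

Put $h=y-x$. For $J\subseteq J_0=\{2,\dots,m\}$, let $h_J$ agree with $h$ in the variables of $J$ and vanish in the others. Set $F(J)=g(x+h_J)\geq0$. The $u_i$ cancel in the difference
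\begin{align}
R(J)&:=F(J)-\sum_{i\in J}F(\{i\})\label{hyb}\\
&\phantom{:}=c(x+h_J)-c(x)-\sum_{i\in J}\big(c(x+h_{\{i\}})-c(x)\big).\nonumber
\end{align}
By Taylor's formula, $R(J)=q_x(h_J)+o(|h|^2)$ as $h\to0$, uniformly on $K$. In particular $|R(J)|\leq C|h|^2$ for all $x,y\in K$.

Suppose the claim fails. Then there is a sequence of tuples and points along which
$$|h|^{-2}\big(F(J_0)+|D_{x_1}c(y)-D_{x_1}c(x)|^2\big)\to0.$$
Taking $J=J_0$ in \eqref{hyb} shows that each $F(\{i\})/|h|^2$ is bounded. Hence so is each $F(J)/|h|^2$. Pass to a subsequence along which these ratios, $x$, $h$ and $h/|h|$ all converge, with $x\to\bar x$. If $\lim h\neq0$, put $(\bar c,z,\bar h,\bar F)=(c,\bar x,\lim h,\lim F)$. Otherwise put
$$(\bar c,z,\bar h,\bar F)=\big(q_{\bar x},\,0,\,\lim h/|h|,\,\lim F/|h|^2\big).$$
In both cases $\bar h\neq0$, $\bar h_1=0$ and $D_{x_1}\bar c(z+\bar h)=D_{x_1}\bar c(z)$. Moreover, for some numbers $a_i$,
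$$\bar F(J)=\bar c(z+\bar h_J)-\bar c(z)-\sum_{i\in J}a_i\geq0,\qquad\bar F(J_0)=0.$$
If $i\in J_0$ and $\bar h_i=0$, the choices $J=\{i\}$ and $J=J_0\setminus\{i\}$ give $a_i=0$. We can therefore define $v_1(z_1)=\bar c(z)$, and $v_i(z_i)=0$, $v_i(z_i+\bar h_i)=a_i$ for $i\in J_0$. By Lemma \ref{ext}, $\{z,z+\bar h\}$ is a splitting set for $\bar c$. This contradicts the twist assumption and proves the claim.

Now use patches which are affine on each ball, and take the tuple of Lemma \ref{dual}. The function $v(y)=|D_{x_1}c(y)-Du_1(y_1)|$ is bounded and defined $\gamma$-almost everywhere. If $y_1\notin Z_1^\delta$, moving $y_1$ gives
$$0\leq g(y)+\big(D_{x_1}c(y)-Du_1(y_1)\big)\cdot w+C\delta^{-1}|w|^{1+\beta}$$
for all $w$ in a fixed ball. Take $w$ opposite to the vector in parentheses, with length a small fixed multiple of $(\delta v)^{1/\beta}$. We get $\delta^{1/\beta}v^{1+1/\beta}\leq Cg$. Hence, for $\lambda>0$,
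$$\gamma(v>\lambda)\leq C\delta+C\E(\gamma)\,\delta^{-1/\beta}\lambda^{-1-1/\beta}.$$
This also holds trivially for $\delta>1$. We may assume $\E(\gamma)>0$ and choose $\delta=\E(\gamma)^{\beta/(1+\beta)}/\lambda$, which makes the right side $C\delta$. Integrating against $2\lambda\,d\lambda$ over the bounded range of $v$ gives
$$\int v^2\,d\gamma\leq C\E(\gamma)^{\beta/(1+\beta)}.$$
To conclude, apply Claim \ref{c1} with $x=T(y_1)$, noting that $D_{x_1}c(x)=Du_1(y_1)$ almost everywhere and that $\E(\gamma)$ is bounded.
\end{proof}

\begin{remark}
Han and Zhu \cite[Section 3.3]{HZ} obtain this exponent for pairwise quadratic costs under their spectral condition, and identity \eqref{hyb} extends the defect identity they use. Their condition makes $R(J_0)>0$ whenever $h\neq0$ and $D_{x_1}c(y)=D_{x_1}c(x)$, so it implies twist on splitting sets. Proposition \ref{nondeg} covers \emph{every} quadratic cost that is twisted on splitting sets, because $q_z$ then differs from $c$ by a sum of functions of one variable. For $\beta=1$, the case $\ell=1$ below confirms that the exponent is optimal.
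\end{remark}

When several marginals have to be regular, the exponent can deteriorate even for quadratic costs. For trees we determine it exactly.

\begin{proposition}[Quadratic costs on trees]
Consider a tree on $\{1,\dots,m\}$, rooted at $1$, whose longest branch has $\ell\geq1$ edges. Let $i^-$ denote the parent of $i$, and let
$$c(x)=\sum_{i=2}^m|x_{i^-}-x_i|^2,\qquad x_i\in\R^n.$$
Suppose that all marginals are supported in $\bar B_R$, and that $\mu_k$ has density at most $M$ whenever $k$ has a child. Then the solution $T_\sharp\mu_1$ is unique, and every $\gamma\in\Pi(\mu_1,\dots,\mu_m)$ satisfies
$$\int|x-T(x_1)|^2\,d\gamma\leq C(n,m,R,M)\,\E(\gamma)^{1/(\ell+1)}.$$
For every such tree and every $n\geq2$, this statement is false with any larger exponent.
\end{proposition}

\begin{proof}
Let $S_i=\nabla\phi_i$ be the Brenier map \cite{Bre} from $\mu_{i^-}$ to $\mu_i$, with $\phi_i$ convex and $R$-Lipschitz on $\R^n$. Set
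$$f_i(b)=\max_{|a|\leq3R}\big(a\cdot b-\phi_i(a)\big),\qquad g_i(a,b)=\phi_i(a)+f_i(b)-a\cdot b.$$
For $|a|\leq R$ we have $g_i(a,b)\geq0$. Equality is equivalent to $b\in\partial\phi_i(a)$, and also to $a\in\partial f_i(b)$. So the unique solution is given by $T_1=Id$, $T_i=S_i\circ T_{i^-}$, and
$$\E(\gamma)=2\sum_{i=2}^m\int g_i(x_{i^-},x_i)\,d\gamma.$$

\begin{claim}\label{c2}
Let $\psi$ be convex and $R$-Lipschitz on $\R^n$, and let $t\geq1$. For all $a\in\bar B_R$ outside a set of Lebesgue measure at most $C(n,R)/t$, there is $z\in\partial\psi(S_ia)$ such that
$$\psi(b)-\psi(S_ia)-z\cdot(b-S_ia)\leq t\,g_i(a,b)\qquad\text{for all }b.$$
\end{claim}

We use the Alexandrov--Bakelman--Pucci contact set method. Along a sequence $\varepsilon\to0$, let $\psi^\varepsilon$ be a mollification of $\psi$, and let $f^\varepsilon$ be a mollification of $f_i$ plus $\varepsilon|\cdot|^2$. Let $\Gamma^\varepsilon$ be the set of all minimizers of
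$$b\mapsto f^\varepsilon(b)-t^{-1}\psi^\varepsilon(b)-p\cdot b,\qquad|p|\leq R.$$
Since $f_i(b)-3R|b|$ is bounded below, minimizers exist for each $p$, and the sets $\Gamma^\varepsilon$ are compact and uniformly bounded. On $\Gamma^\varepsilon$ we have $0\leq D^2f^\varepsilon-t^{-1}D^2\psi^\varepsilon\leq D^2f^\varepsilon$. The area formula and injectivity of $\nabla f^\varepsilon$ give
$$|B_R|\leq\int_{\Gamma^\varepsilon}\det\big(D^2f^\varepsilon-t^{-1}D^2\psi^\varepsilon\big)\leq\int_{\Gamma^\varepsilon}\det D^2f^\varepsilon=|\nabla f^\varepsilon(\Gamma^\varepsilon)|.$$
The first-order condition gives $\nabla f^\varepsilon(\Gamma^\varepsilon)\subseteq\bar B_{R+R/t}$. Therefore
$$|\bar B_R\setminus\nabla f^\varepsilon(\Gamma^\varepsilon)|\leq|B_{R+R/t}|-|B_R|\leq C/t.$$
By Fatou's lemma, each $a\in\bar B_R$ outside a set of measure at most $C/t$ equals $\nabla f^\varepsilon(b^\varepsilon)$, with $b^\varepsilon\in\Gamma^\varepsilon$, for infinitely many $\varepsilon$. Along a subsequence, $b^\varepsilon\to b^0$ and $\nabla\psi^\varepsilon(b^\varepsilon)\to z\in\partial\psi(b^0)$. Also $a\in\partial f_i(b^0)$, so $b^0=S_ia$ if $\phi_i$ is differentiable at $a$. Minimality passes to the limit as
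$$\psi(b)-\psi(b^0)-z\cdot(b-b^0)\leq t\big(f_i(b)-f_i(b^0)-a\cdot(b-b^0)\big)=t\,g_i(a,b).$$
This proves the claim.

\emph{The upper bound.} Apply Claim \ref{c2} to the function equal to $|b|^2/2$ on $\bar B_R$ and to $R|b|-R^2/2$ outside. Apply it also to $\psi=\phi_j$ for each child $j$ of $i$; this function is differentiable $\mu_i$-almost everywhere. For $a$ outside a set of $\mu_{i^-}$-measure at most $C/t$, and for all $b\in\bar B_R$, we obtain
\begin{equation}\label{step}
|b-S_ia|^2\leq2t\,g_i(a,b),\qquad g_j(b,S_jS_ia)\leq t\,g_i(a,b).
\end{equation}
Let $i=i_1,i_2,\dots,i_q$ be a descending path with $i\neq1$, and put $U=S_{i_q}\circ\dots\circ S_{i_2}$. For any random pair $(A,B)$ with marginals $\mu_{i^-}$ and $\mu_i$, we claim that
$$|U(B)-U(S_iA)|^2\leq2t^q\,g_i(A,B)$$
outside an event of probability at most $Cq/t$. For $q=1$ this is the first inequality in \eqref{step}. For $q>1$, apply the case $q-1$ to the pair $(B,S_{i_2}S_iA)$, whose marginals are $\mu_i$ and $\mu_{i_2}$, and then use the second inequality in \eqref{step}.

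Each difference $x_j-T_j(x_1)$ is a telescoping sum of terms $U(x_i)-U(S_ix_{i^-})$, taken over the descending paths that end at $j$. All these paths have $q\leq\ell$. Hence
$$\int|x-T(x_1)|^2\,d\gamma\leq C\big(t^\ell\E(\gamma)+t^{-1}\big)\qquad\text{for }t\geq1.$$
If $0<\E(\gamma)\leq1$, take $t=\E(\gamma)^{-1/(\ell+1)}$. The other cases are immediate.

\emph{Sharpness.} It suffices to treat the path $1,\dots,\ell+1$ with $n=2$. For other trees, let each variable off a longest branch copy its parent. For $n>2$, append the same independent uniform point of $[0,1]^{n-2}$ to all variables.

Let $k=\lceil\ell/2\rceil$, let $N$ be a large integer, and let $1/\zeta$ be a large even integer. Constants $C$ now depend only on $\ell$. For $z=(z^1,z^2)$, define
$$L_Nz=(Nz^1,z^2/N),\qquad H(z)=z+\frac{\operatorname{dist}(N(z^1+z^2),\mathbb Z)}{4N}\,(1,1).$$
The map $H$ is a piecewise affine gradient, with derivative
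\begin{equation}\label{mat}
\begin{pmatrix}1&0\\0&1\end{pmatrix}\pm\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\end{equation}
These matrices have eigenvalues in $[1/2,3/2]$. So $H$, like $L_N^{\pm1}$, is the gradient of a convex function. Let $S_2,\dots,S_{\ell+1}$ be the first $2k-1$ terms of the periodic sequence
$$L_N,\ H,\ L_N^{-1},\ H,\ L_N,\ \dots,$$
preceded by the identity if $\ell$ is even. Let $\lambda_1$ be uniform on $[0,1/N]\times[0,1]$, and put $\lambda_i=(S_i)_\sharp\lambda_{i-1}$. The map $H$ moves points by at most $1/N$. Thus each $\lambda_i$ has density at most $CN$, and is carried by $[0,C/N]\times[0,C]$ or by $[0,C]\times[0,C/N]$.

Cut the first rectangle into vertical strips of width $\zeta N^{-k}$. Let $\iota$ exchange them in adjacent pairs by translation. Let $\gamma_0$ be the law of $(\iota z,T_2z,\dots,T_{\ell+1}z)$ under $\lambda_1$. As $\iota$ is a measure-preserving involution and $S_2$ is linear,
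$$\E(\gamma_0)=\int(z-\iota z)\cdot S_2(z-\iota z)\,d\lambda_1=\zeta^2N^{-\ell}.$$

Follow $z$ and $\iota z$ through the maps $S_i$. Just before each application of $H$, the two points are at distance at most $C\zeta/N$. They lie in the same affine piece of $H$, unless the current image $w$ of $z$ has $N(w^1+w^2)$ within $C\zeta$ of $\frac12\mathbb Z$. By the density and support bounds, this has probability at most $C\zeta$. Fix $\zeta$ so that these events have total probability at most $1/2$.

Outside these events, each $H$ multiplies the difference of the two points by a matrix \eqref{mat}. Up to errors $O(N^{-2})$, the matrices $L_N/N$ and $L_N^{-1}/N$ are the two coordinate projections. Therefore
$$|T_{\ell+1}z-T_{\ell+1}\iota z|=\zeta\big(4^{1-k}+O(N^{-2})\big)$$
with probability at least $1/2$.

Finally let $\gamma=N^{-1}\gamma_0+(1-N^{-1})\gamma_\infty$, where $\gamma_\infty$ is the diagonal coupling of uniform measures on a distant unit square. On each edge, the dual potentials for $(\lambda_{i-1},\lambda_i)$ can be taken bounded by $C$. Extended by zero to the square, they remain admissible if the square is far enough away, independently of $N$. So the optimal maps are the $S_i$ near the origin and the identity on the square. The marginals of $\gamma$ have densities and supports bounded independently of $N$, and for large $N$,
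$$\E(\gamma)=\zeta^2N^{-\ell-1},\qquad\int|x-T(x_1)|^2\,d\gamma\geq\frac{\zeta^2}{CN}.$$
Letting $N\to\infty$ excludes every exponent larger than $1/(\ell+1)$.
\end{proof}

\end{document}
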